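\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\WKL}{D_{\rm WKL}}
\newcommand{\Lbar}{\overline{\mathcal L}}
\DeclareMathOperator{\Tr}{Tr}

\title{The Wasserstein KL Divergence of Gaussian Measures\\ as a Weighted Mean Squared Displacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the closed formula of Datar and Ay for the Wasserstein Kullback--Leibler divergence (WKL divergence) of two nondegenerate Gaussian measures on $\Rn$. In the gradient flow of a quadratic potential, the velocity of a particle is a linear function of its total displacement. WKL divergence is therefore the expectation of a quadratic form in that displacement, and one scalar integral identifies the form. This yields the general formula, its version for commuting covariances, and the positivity of the matrices involved. As consequences, we bound WKL divergence below by one quarter of the squared $2$-Wasserstein distance and recover its known behavior at singular covariances.
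\end{abstract}

\section{Introduction}\label{sec:introduction}

The Kullback--Leibler divergence (KL divergence) does not change when both of its arguments are pushed forward by the same diffeomorphism. It is thus blind to distances in the sample space. One way to bring these distances into information geometry is the canonical divergence of Ay and Amari \cite{AyAmari},
\begin{equation}\label{eq:canonical}
D(\mu\Vert\nu)=\int_0^1 t\,\lVert\dot\gamma(t)\rVert_{\gamma(t)}^2\,dt ,
\end{equation}
in which a Riemannian metric supplies the norm and an affine connection supplies the geodesic $\gamma$ from $\mu$ to $\nu$. The Fisher--Rao metric and the exponential connection give $D_{\rm KL}(\nu\Vert\mu)$. Ay \cite{AyOtto} considered instead the Otto metric \cite{Otto} and the corresponding conjugate of the mixture connection, called the $e_1$-connection. For this pair, \eqref{eq:canonical} is the \emph{Wasserstein KL divergence}, or WKL divergence.

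Datar and Ay found a closed formula for the WKL divergence of Gaussian measures in \cite{DAconf}, and it is the main theorem of their later article \cite[Theorem~7]{DA}. The geodesic is generated by the gradient flow of a potential $f(x)=\frac12x^\top Ax+b^\top x$, and their proof integrates $f$ along this flow. Since $A$ may be singular, they complete the square with a pseudoinverse and carry a separate term for the kernel of $A$ \cite[Lemma~2]{DA}. They then substitute the value of $b$, simplify three terms using trace, pseudoinverse and projector identities, and show by a convexity argument that the square roots in the result exist. Stein, Datar and Ay extended the formula to elliptic families \cite[Theorem~4.10]{SDA}. The route set out in their Section~4.1 also goes through the potential: one solves the equations for the mean and the scale matrix and integrates the expectation of $f$ along the solution.

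We work with velocities instead. A trajectory $x_t$ of the flow satisfies the homogeneous equation $\ddot x_t=A\dot x_t$, whence
\[
\dot x_t=e^{tA}\Bigl(\int_0^1e^{sA}\,ds\Bigr)^{-1}(x_1-x_0).
\]
The vector $b$ has disappeared, and the matrix being inverted is positive definite even when $A$ is singular. Thus \eqref{eq:canonical} is the expectation of a positive-definite quadratic form in $x_1-x_0$. The mean and the covariance of $x_1-x_0$ give the two terms of the formula. This removes the time-integral lemma, the substitution of $b$, the term-by-term simplification, and the convexity argument. Pseudoinverses occur only because we state the result in its original form.

Two ingredients are shared with \cite{DA} and are proved again here. One is the integration by parts that relates the potential to the energy. The other is the determination of the connecting potential \cite[Lemma~1]{DA}, which rests on a matrix equation familiar from Gaussian optimal transport \cite{KS,OP}. Expressing kinetic energy through displacement is also classical for particles moving at constant velocity, as in the Benamou--Brenier formula \cite{BB}. Our contribution is to do the same for the time-weighted energy of an $e_1$-geodesic.

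Section~\ref{sec:geodesics} recalls the definition of WKL divergence and determines the connecting flow. Section~\ref{sec:formula} proves the closed formula and then draws consequences for the $2$-Wasserstein distance and for singular covariances; the proof of the formula is complete at the end of Section~\ref{sec:closed}. Appendix~\ref{sec:appendix} checks that the definition we use agrees with \eqref{eq:canonical}.

\section{Gaussian $e_1$-Geodesics: Energy, Velocity, and Endpoints}\label{sec:geodesics}

This section describes the geodesic between two Gaussian measures through the motion of a single random particle.

\medskip
\noindent\textbf{Notation and conventions.}
We fix $\mu=\N(m_0,\Sigma_0)$ and $\nu=\N(m_1,\Sigma_1)$ on $\Rn$ with $\Sigma_0,\Sigma_1\succ0$, and put
\begin{equation}\label{eq:R}
d:=m_1-m_0,
\qquad
R:=\Sigma_0^{-1/2}\bigl(\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\bigr)^{1/2}\Sigma_0^{-1/2}\succ0 .
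\end{equation}
The Euclidean and Frobenius norms are $\lVert\cdot\rVert$ and $\lVert\cdot\rVert_F$. Functions of a symmetric matrix $B$ act on its eigenvalues. In particular, the pseudoinverse $B^\dagger$ inverts the nonzero eigenvalues and keeps the zero ones, and $B^\perp:=I-BB^\dagger$ is the orthogonal projector onto $\ker B$.

\subsection{Quadratic Potentials and Their Weighted Energy}

By a \emph{potential} we mean a function $f(x)=\frac12x^\top Ax+b^\top x$ with $A$ symmetric and $b\in\Rn$. The trajectories of its gradient flow solve
\begin{equation}\label{eq:flow}
\dot x_t=\nabla f(x_t)=Ax_t+b .
\end{equation}
We always draw $x_0$ from $\mu$, and we say that $f$ \emph{connects} $\mu$ to $\nu$ if $x_1$ has law $\nu$. Lemma~\ref{lem:connect} below shows that exactly one potential does so. With this potential, the definition in \cite[Section~2.5]{DA} reads
\[
\WKL(\mu\Vert\nu):=\E\int_0^1\bigl(f(x_1)-f(x_t)\bigr)\,dt .
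\]
Since $\frac{d}{dt}f(x_t)=\lVert\dot x_t\rVert^2$, integration by parts turns it into
\begin{equation}\label{eq:energy}
\WKL(\mu\Vert\nu)=\E\int_0^1t\,\lVert\dot x_t\rVert^2\,dt .
\end{equation}

\subsection{Velocity, Displacement, and the Connecting Potential}

Differentiating \eqref{eq:flow} gives $\ddot x_t=A\dot x_t$. Hence
\begin{equation}\label{eq:velocity}
\dot x_t=e^{tA}\dot x_0
\qquad\text{and}\qquad
x_1-x_0=K\dot x_0,
\qquad\text{where}\quad
K:=\int_0^1e^{tA}\,dt .
\end{equation}
As an average of positive-definite matrices, $K$ is positive definite.

\begin{lemma}[Connecting potential]\label{lem:connect}
Exactly one potential connects $\mu$ to $\nu$. It satisfies $e^A=R$, and we have $R\Sigma_0R=\Sigma_1$ and
\begin{equation}\label{eq:displacement}
x_1-x_0=d+(R-I)(x_0-m_0).
\end{equation}
\end{lemma}

\begin{proof}
Since $KA=e^A-I$, equations \eqref{eq:flow} and \eqref{eq:velocity} give $x_1=e^Ax_0+Kb$. This vector is Gaussian, so it has law $\nu$ if and only if
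\begin{equation}\label{eq:moments}
e^A\Sigma_0e^A=\Sigma_1
\qquad\text{and}\qquad
e^Am_0+Kb=m_1 .
\end{equation}
The first equation is equivalent to $(\Sigma_0^{1/2}e^A\Sigma_0^{1/2})^2=\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}$. Positive-definite square roots are unique, so it holds exactly when $e^A=R$, that is, when $A=\log R$. The second equation then has exactly one solution $b$, because $K$ is invertible. Subtracting that equation from $x_1=e^Ax_0+Kb$ leaves $x_1-m_1=R(x_0-m_0)$, which is \eqref{eq:displacement}.
\end{proof}

\section{The Closed Formula and Its Consequences}\label{sec:formula}

We now insert \eqref{eq:velocity} and \eqref{eq:displacement} into the energy \eqref{eq:energy}.

\subsection{Displacement Representation and Closed Formula}\label{sec:closed}

\begin{theorem}[{Datar and Ay \cite[Theorem~7]{DA}}]\label{thm:main}
For $\mu=\N(m_0,\Sigma_0)$ and $\nu=\N(m_1,\Sigma_1)$ with $\Sigma_0,\Sigma_1\succ0$, take $R$ from \eqref{eq:R} and set
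\[
M:=R^2\log(R^2)-R^2+I,
\qquad
Q:=(R-I)^\dagger M(R-I)^\dagger,
\qquad
H:=Q+2(\log R)^\perp .
\]
Then $Q\succeq0$, $H\succ0$, and
\begin{equation}\label{eq:main}
\WKL(\mu\Vert\nu)
=\frac14\Tr\bigl(\Sigma_0-\Sigma_1+\Sigma_0R^2\log(R^2)\bigr)
+\frac14\bigl\lVert\sqrt H\,(m_1-m_0)\bigr\rVert^2 .
\end{equation}
When $\Sigma_0$ and $\Sigma_1$ commute, this becomes
\begin{equation}\label{eq:commuting}
\WKL(\mu\Vert\nu)
=\frac14\bigl\lVert\sqrt Q\,\bigl(\sqrt{\Sigma_1}-\sqrt{\Sigma_0}\bigr)\bigr\rVert_F^2
+\frac14\bigl\lVert\sqrt H\,(m_1-m_0)\bigr\rVert^2 .
\end{equation}
\end{theorem}

\begin{proof}
\noindent\textit{Step 1: the energy of one particle.}
Take the potential of Lemma~\ref{lem:connect}. The matrices $K$, $R$, $M$, $Q$, $H$ are all diagonal in an orthonormal eigenbasis of $A=\log R$. By \eqref{eq:velocity}, $\dot x_t=e^{tA}K^{-1}(x_1-x_0)$, so
\[
4\int_0^1t\,\lVert\dot x_t\rVert^2\,dt
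=(x_1-x_0)^\top\Bigl[\,4K^{-2}\int_0^1t\,e^{2tA}\,dt\Bigr](x_1-x_0).
\]
We compute the diagonal entry of the bracket at an eigenvalue $a=\log r$ of $A$. If $a\ne0$, the entry of $K$ is $(r-1)/a$, and we get
\begin{equation}\label{eq:scalar}
\frac{4a^2}{(r-1)^2}\int_0^1t\,e^{2at}\,dt=\frac{r^2\log(r^2)-r^2+1}{(r-1)^2},
\end{equation}
which is the entry of $Q$. If $a=0$, we get $4\int_0^1t\,dt=2$, while the entry of $Q$ is $0$. The bracket therefore equals $Q+2A^\perp=H$. Both integrals are positive, so $H\succ0$ and $Q\succeq0$.

\medskip
\noindent\textit{Step 2: the expectation.}
By \eqref{eq:displacement}, the vector $x_1-x_0$ has mean $d$ and covariance $(R-I)\Sigma_0(R-I)$. Hence \eqref{eq:energy} and Step~1 give
\begin{equation}\label{eq:representation}
4\WKL(\mu\Vert\nu)
=\E\bigl[(x_1-x_0)^\top H(x_1-x_0)\bigr]
=\Tr\bigl((R-I)H(R-I)\Sigma_0\bigr)+d^\top Hd .
\end{equation}
The diagonal entries just computed show that
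\[
(R-I)H(R-I)=M=(R-I)Q(R-I),
\]
all three entries being zero when $r=1$. The first equality and $\Tr(R^2\Sigma_0)=\Tr(R\Sigma_0R)=\Tr\Sigma_1$ give \eqref{eq:main}. By the second, the trace in \eqref{eq:representation} is $\lVert\sqrt Q\,(R-I)\sqrt{\Sigma_0}\rVert_F^2$. For commuting covariances $R\sqrt{\Sigma_0}=\sqrt{\Sigma_1}$ by \eqref{eq:R}, which gives \eqref{eq:commuting}.
\end{proof}

Since $H\succ0$, the divergence \eqref{eq:representation} is nonnegative and vanishes exactly when $x_1=x_0$ almost surely. By \eqref{eq:displacement}, this means $d=0$ and $R=I$, that is, $\mu=\nu$. If $\Sigma_0=\Sigma_1$, then $R=I$ and $H=2I$, and the divergence is $\frac12\lVert d\rVert^2$.

\begin{remark}
Gaussianity was used only to see that the conditions \eqref{eq:moments} are sufficient. The proof therefore applies whenever $\mu$ has mean $m_0$ and covariance $\Sigma_0\succ0$, and $\nu$ is its image under $x\mapsto m_1+R(x-m_0)$. Two elliptic laws with the same generator and finite second moments are related in this way. For the quadratic connecting potential, we thus also obtain the formula of \cite[Theorem~4.10]{SDA}.
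\end{remark}

\subsection{Comparison with the $2$-Wasserstein Distance}

Following \cite{DA}, write $\kappa(r)$ for the right-hand side of \eqref{eq:scalar}, with $\kappa(1):=2$ and $\kappa(0):=1$, so that $H=\kappa(R)$. For $r>0$, Step~1 shows that $\kappa(r)=4\int_0^1t\,r^{2t}dt\big/\bigl(\int_0^1r^tdt\bigr)^2$. Together with $r^2\log(r^2)\to0$ as $r\downarrow0$, this makes $\kappa$ continuous on $[0,\infty)$. As noted in the proof of \cite[Proposition~8]{DA}, the inequality $r\log r\ge r-1$ gives
\[
r^2\log(r^2)-r^2+1\ \ge\ 2r(r-1)-r^2+1=(r-1)^2,
\]
so $\kappa\ge1$ and $H\succeq I$. The pair $(x_0,x_1)$ is a coupling of $\mu$ and $\nu$, and \eqref{eq:representation} yields
\begin{equation}\label{eq:lower}
\WKL(\mu\Vert\nu)\ \ge\ \frac14\,\E\lVert x_1-x_0\rVert^2\ \ge\ \frac14\,W_2(\mu,\nu)^2\ \ge\ \frac14\lVert d\rVert^2 .
\end{equation}
This refines the bound $\WKL\ge\frac14\lVert d\rVert^2$ of that proposition.

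\subsection{Behavior at Singular Covariances}

The boundary theorem of \cite{DA} can also be proved briefly. We keep the outline of the original proof, with two changes: a determinant replaces operator monotonicity in Step~2, and a single pair of paths handles all Dirac pairs in Step~3.

Let $\mathcal X$ be the set of parameters $(m_0,\Sigma_0,m_1,\Sigma_1)$ with $\Sigma_0,\Sigma_1\succeq0$, and let $\mathcal U$ be its relatively open subset on which at least one covariance is positive definite. Where both are, let $\mathcal L$ denote $\WKL(\mu\Vert\nu)$ as a function of the parameters.

\begin{theorem}[{Datar and Ay \cite[Theorem~9]{DA}}]\label{thm:boundary}
\leavevmode
\begin{enumerate}
\item The function $\mathcal L$ is continuous and extends uniquely to a continuous function $\Lbar:\mathcal U\to[0,\infty]$. The extension is $+\infty$ where $\Sigma_0$ is singular. Where $\Sigma_0\succ0$, it is
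\begin{equation}\label{eq:extension}
\Lbar=\frac14\Tr\bigl(\Sigma_0-\Sigma_1+\Sigma_0R^2\log(R^2)\bigr)+\frac14\,d^\top\kappa(R)\,d ,
\end{equation}
with $R\succeq0$ given by the formula in \eqref{eq:R} and $0\log0:=0$.
\item No extension of $\Lbar$ to $\mathcal X$ is continuous at a Dirac pair $(m_0,0,m_1,0)$.
\item Assigning the value $\frac14\lVert d\rVert^2$ on $\mathcal X\setminus\mathcal U$ gives a lower-semicontinuous extension. For fixed means, $\frac14\lVert d\rVert^2$ is the lower limit of $\mathcal L$ as $(\Sigma_0,\Sigma_1)\to(0,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textit{Step 1: nondegenerate source.}
A continuous function $g$ on $[0,\infty)$ is a uniform limit of polynomials on each compact interval, so $B\mapsto g(B)$ is continuous on positive-semidefinite matrices. Apply this to $\sqrt r$, $r^2\log(r^2)$ and $\kappa(r)$. It follows that \eqref{eq:extension} is finite and continuous where $\Sigma_0\succ0$. It extends $\mathcal L$ by Theorem~\ref{thm:main}.

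\medskip
\noindent\textit{Step 2: singular source.}
Let $\Sigma_0,\Sigma_1\succ0$, and let $u$ be a unit eigenvector for the largest eigenvalue $r$ of $R$. From $R\Sigma_0R=\Sigma_1$ we get $r^2u^\top\Sigma_0u=u^\top\Sigma_1u\ge\lambda_{\min}(\Sigma_1)$ and $r^{2n}\ge\det\Sigma_1/\det\Sigma_0$. Since $M\succeq0$, we may compute $\Tr(M\Sigma_0)$ in an eigenbasis of $R$ and keep only the term of $u$. This gives
\[
4\mathcal L\ \ge\ \bigl(r^2\log(r^2)-r^2+1\bigr)\frac{\lambda_{\min}(\Sigma_1)}{r^2}
\ \ge\ \Bigl(\frac1n\log\frac{\det\Sigma_1}{\det\Sigma_0}-1\Bigr)\lambda_{\min}(\Sigma_1).
\]
The right-hand side tends to $+\infty$ when $\Sigma_0$ tends to a singular matrix and $\Sigma_1$ to a positive-definite one. Thus $\Lbar$ is continuous on $\mathcal U$. It is unique because the domain of $\mathcal L$ is dense.

\medskip
\noindent\textit{Step 3: two singular covariances.}
For every $\varepsilon>0$, the first assertion gives
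\begin{equation}\label{eq:paths}
\Lbar(m_0,\varepsilon I,m_1,0)=\tfrac14\bigl(n\varepsilon+\lVert d\rVert^2\bigr),
\qquad
\Lbar(m_0,0,m_1,\varepsilon I)=+\infty .
\end{equation}
Letting $\varepsilon\downarrow0$ proves the second assertion. By \eqref{eq:lower} and density, the extension in the third assertion is everywhere at least the continuous function $\frac14\lVert d\rVert^2$. It equals this function on $\mathcal X\setminus\mathcal U$, so it is lower semicontinuous at those points, and it is continuous on the open set $\mathcal U$. Finally, the first value in \eqref{eq:paths} is the limit of $\mathcal L(m_0,\varepsilon I,m_1,\delta I)$ as $\delta\downarrow0$. The lower limit of $\mathcal L$ at a Dirac pair is therefore at most $\frac14\lVert d\rVert^2$, and \eqref{eq:lower} gives equality.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The WKL divergence of two nondegenerate Gaussian measures is the mean squared displacement of the map $x\mapsto m_1+R(x-m_0)$, measured in the quadratic form $\frac14\kappa(R)$. This holds because particle velocities along an $e_1$-geodesic solve a homogeneous linear equation. The closed formula of Datar and Ay is the decomposition of this second moment into its covariance and mean parts, and the bound $\WKL\ge\frac14W_2^2$ follows from $\kappa\ge1$.

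\appendix

\section{Agreement with the Otto/$e_1$ Canonical Divergence}\label{sec:appendix}

We check that \eqref{eq:energy} is the canonical divergence \eqref{eq:canonical}, as shown in \cite[Appendix~B.2]{DA}. The proofs above do not depend on this fact.

In mean--covariance coordinates, every tangent vector at $\rho=\N(m,\Sigma)$ has the form $(Am+b,\,A\Sigma+\Sigma A)$ for exactly one potential $f$. Indeed, in an eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$, the map $A\mapsto A\Sigma+\Sigma A$ multiplies the $(i,j)$ entry by $\lambda_i+\lambda_j>0$. By definition, the squared Otto norm of this vector is $\int\lVert\nabla f\rVert^2d\rho$, and $e_1$-parallel transport keeps $f$ fixed \cite[Sections~2.3--2.4]{DA}. An $e_1$-geodesic $\gamma(t)=\N(m_t,\Sigma_t)$ starting at $\mu$ is thus a solution of
\[
\dot m_t=Am_t+b,\qquad \dot\Sigma_t=A\Sigma_t+\Sigma_tA
\]
with constant $A$ and $b$. By \eqref{eq:flow}, the mean and covariance of the Gaussian vector $x_t$ solve the same linear equations with the same initial values. Hence $\gamma(t)$ is the law of $x_t$, and
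\[
\lVert\dot\gamma(t)\rVert_{\gamma(t)}^2=\E\lVert\nabla f(x_t)\rVert^2=\E\lVert\dot x_t\rVert^2 .
\]
Tonelli's theorem now identifies \eqref{eq:canonical} with \eqref{eq:energy}.

\end{document}
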